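# Which Concordance Indices Reward Information? Modality Ablation for Continuous-Time Competing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal survival models are often assessed by removing one input at a time and comparing time-dependent concordance indices. This presumes that a correct model with more information scores at least as well as a correct model with less. Since the index is not proper, the presumption needs proof. We study it at the population level, for event times with densities.

For a single event type, we prove that Antolini's index increases strictly whenever the added modality changes the conditional survival curve before the horizon. Censoring may depend on the retained inputs only, and the probability of complete follow-up must be bounded below. The same holds for a cumulative incidence curve if patients with an earlier competing event remain controls.

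With the event-free controls used by DeepHit and M2M-FSurv, the conclusion fails completely. For a given cause, every table of values in $(0,1)$ indexed by nonempty sets of modalities is the ablation table of the true models of some uncensored population. Without censoring, if subdensities are positive and event-free survival is at least $s_*$, the true model's index has the sharp lower bound $\sqrt{s_*}/(1+\sqrt{s_*})$.

We also classify continuous risk scores whose concordance respects information at every horizon. With competing risks and event-free controls, such a score must, at almost every time, rank by cause-specific hazard or tie all patients. With subdistribution controls, the scores that are continuous in total variation and strictly increasing in the hazard history form one explicit family of weighted odds.

## 1 Introduction

Whether clinical notes or vital signs add prognostic information is a basic question in multimodal time-to-event modeling. It is usually answered by ablation: a model is refitted without one modality, and the change in performance is recorded. In intensive care, performance is measured under competing risks, since a discharged patient can no longer die during that stay.

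M2M-FSurv (Anonymous, 2026) is a recent example. It predicts continuous cumulative incidence functions (CIFs) from three modalities and reports ablations in the time-dependent concordance index $C^{td}$ of Antolini et al. (2005). For death, the index is 0.866 with all inputs and between 0.694 and 0.744 with one removed. The authors prove consistency for a simplified estimator, and they caution that their ablations do not establish nonredundancy.

Suppose that every estimation problem were solved, so that each row of such a table came from the true conditional distribution. Would the full model then score highest? For a proper score it would. But $C^{td}$ is improper (Rindt et al., 2022), so the usual argument is unavailable. We show that the answer depends on whether a patient who has already had a competing event may serve as a control.

We make three contributions.

1. **Monotonicity.** With one event type, or when such patients remain controls, $C^{td}$ strictly rewards every modality that changes the CIF. This requires event-time densities, censoring that depends only on the retained inputs, and complete follow-up with probability bounded below. Under covariate-free censoring, the truth is therefore the unique maximizer among calibrated forecasts.
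2. **Reversal.** With event-free controls and no censoring, true models can produce any ablation table for a given cause. For regular laws, we find the sharp lower bound on their index in terms of event-free survival.
3. **Classification.** With competing risks and event-free controls, we determine all continuous scores that respect information at every horizon. Only cause-specific hazard ranking and complete ties remain. For the other control set, we determine all such scores that are continuous in total variation and strictly increasing in the hazard history.

## 2 Related Work

**Concordance and Competing Risks.** DeepHit extends Antolini's index by comparing each case with patients who are still event-free (Lee et al., 2018). Saha & Heagerty (2010) also use event-free controls. Wolbers et al. (2014) keep patients with an earlier competing event, as in the risk set of Fine & Gray (1999). Both control sets are thus established. Our results concern how the resulting indices respond to information.

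**Propriety.** Blanche et al. (2019) and Rindt et al. (2022) show that concordance can favor incorrect predictions. Gandy & Matcham (2022) show that propriety singles out ranking by the hazard. Empirically, Alberge et al. (2026) find that concordance separates competing-risks models poorly. Information monotonicity is weaker than propriety, because it compares correct models only. Theorem 4.1 shows that it is strictly weaker for one event type. Theorem 4.4 shows that it already forces hazard ranking under competing risks with event-free controls.

**The Value of Information.** The link between information and convexity goes back to Blackwell (1953) and DeGroot (1962). Proper scores reward larger information sets (Holzmann & Eulert, 2014). The closest precedent for Theorem 4.1 concerns binary outcomes, where the AUC of the true risk improves exactly when a marker changes that risk (Pepe et al., 2013). There the true risk is an optimal ranking, which the true CIF is not. Ansari et al. (2023) study dependence measures that compare two conditional distribution functions, integrating against the marginal outcome law. Our pair functional integrates against one of the two conditional laws. It is related to the area between a P–P plot and the diagonal, used for two-sample testing by Schmid & Trede (1995).

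## 3 Methodology

### 3.1 Problem Formulation

A patient has inputs $W=(X_1,\dots,X_m)$, event time $T$, event type $J\in\{1,\dots,K\}$ and censoring time $C$. Fix a cause $k$ and a horizon $\tau$. A *view* $V$ is a measurable function of $W$, such as $X_A=(X_i)_{i\in A}$. Its *true model* $P_V$ is the conditional law of $(T,J)$ given $V$, restricted to $[0,\tau]$.

A law $P$ is described by subdensities $f=(f_1,\dots,f_K)$, with
$$F_j(t)=\int_0^t f_j,\qquad S(t)=1-\sum_jF_j(t).$$
Let $\mathcal P$ be the convex set of laws whose subdensities are bounded and bounded away from zero, and for which $S(\tau)>0$. The bounds may depend on the law. We give $\mathcal P$ the $L^1$ distance between subdensities, which is equivalent to total variation.

### 3.2 Scores and Concordance

A *score* is a continuous function $r:[0,\tau]\times(0,\infty)^K\times\mathcal P\to\mathbb R$. At time $t$ it assigns the value
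$$\rho_t(P)=r(t,f(t),P).$$
It is *cumulative* if $r$ does not depend on its second argument. The CIF $F_k(t)$, the cumulative hazard, a fixed-horizon risk and the expected time lost are cumulative scores. Densities and hazards are scores that are not cumulative. We also use the CIF score for laws outside $\mathcal P$.

Take two independent patients, marking the second with a prime, and put $c^*=\min(C,C',\tau)$. The pair is *comparable* if $J=k$, $T\le c^*$, and the second patient is a control at time $T$. There are two conventions.

| Controls at time $t$ | Probability $B^P(t)$ of being a control | Hazard $h^P=f_k/B^P$ |
|---|---|---|
| Event-free: no event by $t$ | $S(t)$ | cause-specific |
| Subdistribution: no event of type $k$ by $t$ | $1-F_k(t)$ | subdistribution |

They coincide when $K=1$. Let $Z$ be the probability that a pair is comparable, assumed positive. The index of a view is
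$$\mathcal C(V)=\tfrac12+\tfrac12E\big[\operatorname{sgn}\{\rho_T(P_V)-\rho_T(P_{V'})\}\mid\text{comparable}\big].$$
With the CIF score and event-free controls, this is the $C^{td}$ of DeepHit and M2M-FSurv, with ties given half credit.

Define
$$\ell_t(P,Q)=f_k^P(t)B^Q(t)-f_k^Q(t)B^P(t)=B^P(t)B^Q(t)\{h^P(t)-h^Q(t)\},$$
$$D_c(P,Q)=\int_0^c\operatorname{sgn}\{\rho_t(P)-\rho_t(Q)\}\,\ell_t(P,Q)\,dt.$$
The function $\ell_t$ is affine in each argument, and $D_c$ is symmetric. Suppose that $C$ is independent of $(T,J)$ given $V$. Conditioning on $(V,V',C,C')$ and averaging over the two orders of the patients gives
$$\mathcal C(V)=\frac12+\frac{E\,D_{c^*}(P_V,P_{V'})}{4Z}.\tag{1}$$
The denominator does not depend on the view.

### 3.3 Information Monotonicity

**Definition 3.1.** A score is *information-monotone* if $\mathcal C(W)\ge\mathcal C(X)$ whenever $W$ takes finitely many values, $P_W\in\mathcal P$, $X$ is a view, and follow-up ends at a common time $c\in(0,\tau]$.

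**Lemma 3.2.** A score is information-monotone if and only if $D_c(P,\cdot)$ is convex on $\mathcal P$ for all $P$ and $c$. In that case $D_c\ge0$.

## 4 Theoretical Analysis

All proofs are given in Appendix A.

### 4.1 Monotonicity Results

**Theorem 4.1 (Concordance detects every nonredundant modality).** Use the CIF score and subdistribution controls. For $K=1$, this is Antolini's index. Suppose that $P_W$ has subdensities almost surely. Let $X$ be a view such that $C$ is independent of $(W,T,J)$ given $X$ and $P(C\ge\tau\mid X)\ge g_*>0$. Then
$$\mathcal C(W)\ge\mathcal C(X).$$
Equality holds if and only if, almost surely, $F_k(t\mid W)=F_k(t\mid X)$ for all $t\le\tau$.

The curves may cross arbitrarily often. The proof rests on an identity for two CIFs $F$ and $G$:
$$D_c(F,G)=\{1-F(c)\}\,|F(c)-G(c)|+2\int_0^c|F-G|\,dF.\tag{2}$$
The right side is convex in $G$. The left side is symmetric, so it is also convex in $F$.

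**Corollary 4.2.** Assume the setting of Theorem 4.1.

(a) Suppose that $C$ is independent of $(W,T,J)$. Let $\widehat F$ be a continuous forecast curve computed from $W$, calibrated in the sense that $P(T\le t,J=k\mid\widehat F)=\widehat F(t)$ for all $t\le\tau$. Then its index is at most $\mathcal C(W)$, with equality only if $\widehat F=F_k(\cdot\mid W)$ almost surely.

(b) For $V=X$ and $V=W$, let $\widehat F_n(\cdot\mid V)$ be fitted on an independent sample, with $\sup_t|\widehat F_n(t\mid V)-F_k(t\mid V)|\to0$ in probability. Then the difference of their population indices converges in probability to $\mathcal C(W)-\mathcal C(X)$.

Part (a) makes this improper index a valid measure of sharpness subject to calibration, in the spirit of Gneiting et al. (2007).

Continuous time is essential. Let $K=1$, and let the only event times before the horizon be 1 and 2. The second term of $D_2$ is then
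$$\operatorname{sgn}(p_1+p_2-q_1-q_2)\{p_2S^Q(2)-q_2S^P(2)\}.$$
It jumps at ties with $p_2\ne q_2$. Convexity therefore fails, and the proof of Lemma 3.2 gives a population in which information lowers the index.

### 4.2 Reversal Results

**Theorem 4.3 (Arbitrary ablation tables and a sharp lower bound).** Let $K\ge2$. Use the CIF score and event-free controls, without censoring. Fix $s_*\in(0,1)$ and put
$$\gamma=\frac{\sqrt{s_*}}{1+\sqrt{s_*}}.$$
Consider populations with $P_W\in\mathcal P$ and $S(\tau\mid W)\ge s_*$.

(a) Choose any $m$, and any numbers $c_A\in(\gamma,1-\gamma)$ for the nonempty sets $A\subseteq\{1,\dots,m\}$. Some such population has $\mathcal C(X_A)=c_A$ for every $A$. In that population, adding any modality to any set of other modalities changes the CIF with positive probability.

(b) In every such population, every view satisfies $\mathcal C(V)\ge\gamma$. By (a), this bound is sharp.

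(c) In every such population, every view satisfies $\mathcal C(X)-\mathcal C(W)\le(1-s_*)/(1+s_*)$.

As $s_*\to0$, part (a) covers every table with entries in $(0,1)$. For example, each modality alone can score 0.99 while their combination scores 0.01. Parts (a) and (c) determine the largest possible loss from added information to within a factor of two.

### 4.3 Classification Results

One might hope to keep event-free controls and rank by a different summary of the predicted curves. The next theorem lists every option.

**Theorem 4.4 (Event-free controls).** Let $K\ge2$. A score is information-monotone if and only if
$$r(t,v,P)=\psi\big(t,\,v_k/S^P(t)\big),\qquad t<\tau,$$
where $\psi$ is continuous and, for almost every $t$, $\psi(t,\cdot)$ is constant or strictly increasing. In particular, an information-monotone cumulative score ties all patients at all times.

Thus no informative score that is continuous in total variation works. This excludes the cumulative cause-specific hazard as well as the CIF.

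Subdistribution controls allow more. Call a cumulative score *increasing* if, for $t<\tau$, it satisfies $\rho_t(P)>\rho_t(Q)$ whenever $h^P\ge h^Q$ on $[0,t]$, strictly on a set of positive measure.

**Theorem 4.5 (Subdistribution controls).** Let $K\ge1$. An increasing cumulative score is information-monotone if and only if there is a positive nondecreasing function $\kappa$ on $(0,\tau)$ such that, for each $t\in(0,\tau)$, it orders laws exactly as
$$O_t^\kappa(P)=\frac{\int_0^t\kappa(u)\,dF_k(u)}{1-F_k(t)}$$
does.

Constant $\kappa$ gives the CIF ranking. Other choices put more weight on recent events.

## 5 Worked Example

Take $\tau=1$ and two equally common groups.

- In group 1, the death CIF is $0.3t$, and nobody is discharged before the horizon.
- In group 2, the death CIF is $0.2t$, and 75% of patients are discharged immediately.

Overall mortality is 25%. Spreading the discharges over a short initial interval changes the values below arbitrarily little.

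The true CIF ranks group 1 higher at all positive times. With event-free controls,
$$\ell_t=0.3(0.25-0.2t)-0.2(1-0.3t)=-0.125,\qquad Z=0.125.$$
With subdistribution controls, $\ell_t=0.1$ and $Z=0.21875$. Equation (1) gives Table 1.

**Table 1:** Population concordance of the true models for death.

| Score | Controls | Group unknown | Group known |
|---|---|---|---|
| CIF | Event-free | 0.500 | **0.375** |
| CIF | Subdistribution | 0.500 | 0.557 |
| Cause-specific hazard | Event-free | 0.500 | 0.625 |

Early discharge removes most of group 2 from the event-free controls. Its deaths are then compared mainly with group 1 patients, whose CIF is higher.

Either repair can be applied to M2M-FSurv without refitting. Every patient in its reported MIMIC-III cohort has an observed outcome, so subdistribution controls need no censoring weights. Its density heads also provide the hazard $f_k/S$ directly.

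## 6 Conclusion

For event times with densities, and under the censoring conditions of Theorem 4.1, CIF concordance with subdistribution controls rewards exactly those modalities that change the CIF. With competing risks and event-free controls, true models can produce any ablation table for a given cause. Among continuous scores, only cause-specific hazard ranking or complete ties restore monotonicity at every horizon.

**Limitations.** The results concern population indices and give no finite-sample test. They do not show that any published ablation is wrong. Censoring that depends on a removed modality is not covered. Subdistribution controls require censoring times to be known after competing events, or weights as in Wolbers et al. (2014). The construction in Theorem 4.3(a) uses small differences between CIFs, although Section 5 shows a reversal with large ones. We do not determine the exact constant in Theorem 4.3(c), and Theorem 4.5 covers only increasing cumulative scores.

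## AI Use Statement

This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Appendix: Proofs of Theoretical Results

Relations between densities or hazards hold almost everywhere. One law *outranks* another at time $t$ if its score is strictly larger.

### A.1 Proof of Lemma 3.2

Suppose that $D_c(P,\cdot)$ is always convex. By symmetry, $D_c$ is convex in each argument. Since $P_X=E[P_W\mid X]$, two applications of Jensen's inequality in (1) give $\mathcal C(W)\ge\mathcal C(X)$.

Conversely, take three types with laws $P,Q_1,Q_2$ and probabilities $1-\varepsilon$, $\varepsilon\alpha$, $\varepsilon(1-\alpha)$. Let $X$ merge the last two, and put $\bar Q=\alpha Q_1+(1-\alpha)Q_2$. Monotonicity gives
$$2\varepsilon(1-\varepsilon)\{\alpha D_c(P,Q_1)+(1-\alpha)D_c(P,Q_2)-D_c(P,\bar Q)\}+O(\varepsilon^2)\ge0.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves convexity. Merging both types of a two-type population gives $D_c\ge0$. ∎

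### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Let $F,G$ be CIFs with densities $f,g$, and put $\Delta=F-G$. Then
$$\ell=f(1-G)-g(1-F)=(1-F)\Delta'+\Delta f.\tag{3}$$
Since $|\Delta|'=\operatorname{sgn}(\Delta)\Delta'$ almost everywhere, integration by parts gives (2).

By (2) and symmetry, $D_c$ is convex in each argument and 2-Lipschitz in each argument for the uniform norm. If $D_\tau(F,G)=0$, then (2) and its mirror image give $\int|\Delta|\,d(F+G)=0$. Hence $\Delta(t)^2=2\int_0^t\Delta\,d\Delta=0$ for all $t$, so $F=G$.

Now write $F=F_k(\cdot\mid X)$ and $F^*=F_k(\cdot\mid W)$. Let $G,G^*$ be the corresponding curves of the second patient. Given $(X,X')$, the curves $F^*,G^*$ are independent with means $F,G$. Thus, for every $c$,
$$E[D_c(F^*,G^*)\mid X,X']\ \ge\ E[D_c(F,G^*)\mid X,X']\ \ge\ D_c(F,G).\tag{4}$$
Given $(X,X')$, the time $c^*$ is independent of $(W,W')$. Averaging (4) over $c^*$ and using (1) proves the inequality.

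Suppose that the two indices are equal. Since $P(c^*=\tau\mid X,X')\ge g_*^2$, (4) holds with equality almost surely at $c=\tau$. For an absolutely continuous CIF $H$, define
$$\Gamma(H,x)=E[D_\tau(H,G^*)\mid X'=x]-D_\tau(H,G_x),\qquad G_x=F_k(\cdot\mid x).$$
For almost every $x$, the function $\Gamma(\cdot,x)$ vanishes almost everywhere under the law of $F$. It is continuous, so it vanishes on the support of that law.

The curves form a separable metric space, and $G$ has the same law as $F$. Therefore $G_x$ belongs to this support for almost every $x$. Taking $H=G_x$ gives $E\,D_\tau(G,G^*)=0$, so $G=G^*$ almost surely. The converse is immediate. ∎

For Corollary 4.2(a), apply the theorem to the view $X=\widehat F$.

For (b), the index of a fitted curve is given by (1), with the sign of the fitted difference in place of $\operatorname{sgn}\Delta$. Where $\Delta\ne0$, these signs converge in probability. On $\{\Delta=0\}$ we have $\Delta'=0$ almost everywhere, so $\ell=0$ by (3). Since $|\ell|\le f+g$, dominated convergence finishes the proof. ∎

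### A.3 Proof of Theorem 4.3

**Part (a).** Rescale time so that $\tau=1$. Let $H\sim\mathrm{Bernoulli}(\gamma)$ and $U_1,\dots,U_m\sim\mathrm{Unif}[0,1]$ be independent, and set $X_i=(H,U_i)$.

Choose $\delta>0$ so that every $(c_A-\gamma)/(1-2\gamma)$ lies in $(\delta,1-\delta)$. For parameters $q_A\in[\delta,1-\delta]$, put
$$\chi_A=q_A-\mathbf 1\Big\{\Big(\sum_{i\in A}U_i\Big)\bmod1<q_A\Big\}.$$
Then $\delta\le|\chi_A|\le1$ and $P(\chi_A<0)=q_A$. Also $E[\chi_B\mid X_A]=0$ unless $B\subseteq A$.

Number the nonempty sets by distinct positive integers $n(A)$, with larger sets first. Choose $\eta\in(0,1)$ with $\eta/(1-\eta)<\delta$. For small $\varepsilon>0$, define
$$f_k(t\mid W)=\varepsilon+\varepsilon^2H\sum_B\eta^{n(B)}\chi_B,$$
$$\sum_{j\ne k}f_j(t\mid W)=\varepsilon+(1-H)\frac{1-s_*-3\varepsilon}{\varepsilon}\mathbf 1\{t\le\varepsilon\}.$$
Split the second density equally among the other causes. These laws lie in $\mathcal P$ and satisfy $S(1\mid W)\ge s_*$.

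Conditioning on $X_A$ keeps only the terms with $B\subseteq A$. The term $B=A$ exceeds all the others combined in absolute value. Hence every added modality changes the CIF on $\{H=1\}$. Moreover, in view $X_A$, a patient with $H=1$ ranks below a patient with $H=0$ if $\chi_A<0$, and above otherwise.

As $\varepsilon\to0$, we have $f_k/\varepsilon\to1$, and $S(t\mid W)\to H+s_*(1-H)$ uniformly for $t\ge\varepsilon$. In the limit, the case and control of a comparable pair are independent, with uniform $U_i$. The case has $H=1$ with probability $\gamma$. The control has $H=1$ with probability
$$\frac{\gamma}{\gamma+s_*(1-\gamma)}=1-\gamma.$$
Pairs with equal $H$ contribute mean sign zero, by symmetry. Therefore, uniformly in $q$,
$$\mathcal C(X_A)\to\tfrac12+\tfrac12\{(1-\gamma)^2-\gamma^2\}(2q_A-1)=\gamma+(1-2\gamma)q_A.$$

For fixed $\varepsilon$, each index is continuous in $q$. Indeed, the comparisons depend on $q$ only through the indicators in the $\chi_B$, and a small change of $q$ alters these with small probability. For small $\varepsilon$, the function $\mathcal C(X_A)-c_A$ is negative on the face $q_A=\delta$ and positive on the face $q_A=1-\delta$.

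The Poincaré–Miranda theorem states that continuous functions on a cube, one per coordinate and with these signs on opposite faces, have a common zero. That zero gives the required population.

**Part (b).** The curve $F_k(\cdot\mid V)$ is continuous and strictly increasing. For a level $y>0$, let $t$ be the time at which it reaches $y$, with $t=\infty$ if it does not do so by $\tau$. Define $t'$ likewise for the second patient. At time $t<\infty$, the first patient outranks the second exactly when $t<t'$, and they tie when $t=t'$. Changing variables to $y$ gives
$$Z\{\mathcal C(V)-\gamma\}=\int_0^1E\Big[\mathbf 1_{t<\infty}\,S(t\mid V')\big(\mathbf 1_{t<t'}+\tfrac12\mathbf 1_{t=t'}-\gamma\big)\Big]dy.$$

Discard the nonnegative terms with $t'=\infty$. In the remaining terms, replace $S(t\mid V')$ by $v'=S(t'\mid V')\in[s_*,1]$. This lowers the weight when the bracket is $1-\gamma$ and raises it when the bracket is $-\gamma$. It therefore gives a lower bound.

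Given $t'<\infty$, let $U$ be the quantile rank of $t'$ among finite crossing times, with ties broken uniformly at random. Then $U$ is uniform on $[0,1]$. The lower bound at level $y$ is
$$P(t<\infty)^2\,E[v'(U-\gamma)\mid t'<\infty].$$
The last expectation is at least
$$s_*E(U-\gamma)_+-E(\gamma-U)_+=\tfrac12\{s_*(1-\gamma)^2-\gamma^2\}=0.$$

**Part (c).** Let $\Delta_V=F_k(\cdot\mid V)-F_k(\cdot\mid V')$ and $\sigma_V=\operatorname{sgn}\Delta_V$. Then
$$2Z\{\mathcal C(X)-\mathcal C(W)\}=E\int_0^\tau(\sigma_X-\sigma_W)\,f_k(t\mid W)\,S(t\mid W')\,dt.$$
Let $a(t)$ be the lower median of $S(t\mid W)$. It is nonnegative and nonincreasing. By symmetry,
$$E\int a\,\sigma_Vf_k(t\mid W)\,dt=\tfrac12E\int a\,d|\Delta_V|.$$
Integration by parts expresses the right side as an integral of $E|\Delta_V|$ against a nonnegative measure. By Jensen's inequality, it is no larger for $X$ than for $W$. Consequently,
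$$Z\{\mathcal C(X)-\mathcal C(W)\}\le\int_0^\tau Ef_k(t\mid W)\;E|S(t\mid W)-a(t)|\,dt.$$

Let $\mu_+$ and $\mu_-$ be the means of the upper and lower halves of the distribution of $S(t\mid W)$. Both lie in $[s_*,1]$, so
$$\frac{E|S-a|}{ES}=\frac{\mu_+-\mu_-}{\mu_++\mu_-}\le\frac{1-s_*}{1+s_*}.$$
The claim follows because $Z=\int Ef_k\,ES\,dt$. ∎

### A.4 Reduction to the Hazard History

Let $\mathcal H$ be the set of measurable functions on $[0,\tau]$ that are bounded and bounded away from zero, with the $L^1$ distance.

**Lemma A.1.** For either control convention, an information-monotone score has the form
$$r(t,v,P)=\bar r\big(t,\,v_k/B^P(t),\,h^P\big),\qquad t<\tau.$$
Here $\bar r(t,u,h)$ is continuous, is nondecreasing in $u$, and depends on $h\in\mathcal H$ only through its restriction to $[0,t]$.

*Proof.* Suppose that $h^P=h^Q$ on $[0,t]$ and $v_k/B^P(t)\le v_k'/B^Q(t)$. We claim that $r(t,v,P)\le r(t,v',Q)$.

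Suppose not. By continuity, we may raise $v'_k$ slightly and assume that the hazard inequality is strict. Replace the densities of $P$ and $Q$ on $(t,t+\delta]$ by the constants $v$ and $v'$. For small $\delta$, the new laws lie in $\mathcal P$. Throughout that interval, the first has the higher score and the lower hazard. Before $t$ we have $\ell=0$. Hence $D_{t+\delta}<0$, contradicting Lemma 3.2.

Applying the claim in both directions gives the representation, its monotonicity in $u$, and its dependence on the past only.

For continuity, it suffices to choose laws $P_h\in\mathcal P$ with hazard $h$ that depend continuously on $h$. For event-free controls, give each other cause hazard 1. For subdistribution controls, set $F_k(t)=1-\exp(-\int_0^th)$ and give each other cause the constant density $\{1-F_k(\tau)\}/(K\tau)$. ∎

### A.5 Proof of Theorem 4.4

For a score of the stated form, $D_c=\int_{E\cap[0,c]}|\ell_t|\,dt$, where $E$ is the set of times at which $\psi(t,\cdot)$ is nonconstant. This is convex in each argument, which proves sufficiency.

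Now assume information monotonicity. We specify a law by its cause-$k$ hazard and a larger all-cause hazard, splitting the difference equally among the other causes. By Lemma A.1, the all-cause hazard does not affect the score. When two laws have the same all-cause hazard, mixing the laws mixes their cause-$k$ hazards with the same weights.

**Step 1: a wrong ordering cannot be reversed by raising the current hazard.** Suppose that $\bar r(t,u,h)<\bar r(t,v,g)$ for some $u>v$. We claim that
$$\bar r(t,u',h)\le\bar r(t,v,g)\qquad\text{for all }u'>0.$$

If this fails at $u'$, then $u'>u$, and by continuity it also fails at some $u''=\alpha u+(1-\alpha)u'$ with $0<\alpha<1$. Take three laws with cause-$k$ hazard $h$ up to $t$ and constant hazards $u,u'',u'$ afterwards. Give them a common all-cause hazard. Compare them with a law that has hazard $g$ up to $t$ and $v$ afterwards.

The three contributions to $D$ agree up to $t$. Just after $t$, the signs are $-1,+1,+1$. Convexity then requires
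$$u''-v\le-\alpha(u-v)+(1-\alpha)(u'-v).$$
This says $2\alpha(u-v)\le0$, a contradiction.

**Step 2: dependence on the past gives a robust wrong ordering.** Suppose that $\bar r(s,v,\cdot)$ is nonconstant for some $s<\tau$ and $v>0$. Fix a segment in $\mathcal H$ whose endpoints have different values. Subdividing it gives arbitrarily close $h,g$ on the segment with $\bar r(s,v,h)<\bar r(s,v,g)$. Choose them so that
$$\int_0^s|h-g|<\exp\Big\{-\int_0^s(h+g+2)\Big\}.\tag{5}$$
Choose $g_0$ between them with a strictly intermediate score. Set $h=g=g_0=v$ after $s$.

By continuity, there are $c\in(s,\tau)$ and $\eta>0$ such that
$$\bar r(t,v+\eta,\tilde h)<\bar r(t,v,g_0)<\bar r(t,v,g)$$
whenever $t\in[s,c]$ and $\|\tilde h-h\|_1\le\eta$. For these $t$ and $\tilde h$, Step 1 gives
$$\bar r(t,u,\tilde h)<\bar r(t,v,g)\qquad\text{for every }u>0.\tag{6}$$

**Step 3: the wrong ordering survives any amount of added hazard.** Fix $L>0$, and put $h_a=h+L\mathbf 1_{[a,c]}$ for $a\in[s,c]$. Let $Q$ have cause-$k$ hazard $g$ and all-cause hazard $g+1$. Let $\sigma_a(t)$ be the sign of the score of $h_a$ minus that of $Q$. We claim that $\sigma_a=-1$ almost everywhere on $[a,c]$.

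We use backward induction in steps of length at most $\eta/(2L)$. The claim is empty at $a=c$. Assume it at $b$, and take $a<b$ with $2L(b-a)\le\eta$.

Let $P_1$ and $P_2$ have cause-$k$ hazards $h_b$ and $h_b+2L\mathbf 1_{[a,b]}$. Give them the same large constant all-cause hazard up to $b$. After $b$, keep that constant for $P_1$ and use a larger constant $N$ for $P_2$. Their midpoint $\bar P$ has cause-$k$ hazard $h_a$ for every $N$. Indeed, the survival functions agree up to $b$, and the cause-$k$ hazards agree afterwards.

Before $a$, the three laws have the same score. On $[a,b]$, all three are outranked by $Q$. This follows from (6), because up to $b$ their hazards differ from $h$ by at most $\eta$ in $L^1$. Since $\ell$ is affine, the contributions from $[0,b]$ cancel in
$$2D_c(\bar P,Q)\le D_c(P_1,Q)+D_c(P_2,Q).$$
As $N\to\infty$, the survival function of $P_2$ tends to zero on $(b,c]$, and no score changes. Hence
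$$L\int_b^c\sigma_aS^{P_1}S^Q\,dt\le L\int_b^c\sigma_bS^{P_1}S^Q\,dt=-L\int_b^cS^{P_1}S^Q\,dt.$$
So $\sigma_a=-1$ almost everywhere on $[b,c]$ as well. This completes the induction.

Now let $P$ have cause-$k$ hazard $h_s$ and all-cause hazard $h_s+1$. The claim gives
$$D_c(P,Q)\le\int_0^s|h-g|-S^P(s)S^Q(s)\int_s^cLe^{-(L+2v+2)(t-s)}\,dt.$$
The last integral tends to 1 as $L\to\infty$. By (5), $D_c(P,Q)$ is eventually negative, contradicting Lemma 3.2. Therefore $\bar r(t,u,h)=\psi(t,u)$ for a continuous $\psi$ that is nondecreasing in $u$.

**Step 4: partial ties are impossible.** For rational $v>0$, put
$$\varphi_{t,v}(u)=|u-v|\,\mathbf 1\{\psi(t,u)\ne\psi(t,v)\}.$$
Compare a law with constant cause-$k$ hazard $v$ to one whose hazard switches from $v$ to $u$ at time $a$. Give both the constant all-cause hazard $N$. Then $D_c=\int_a^ce^{-2Nt}\varphi_{t,v}(u)\,dt$.

This is convex in $u\in(0,N)$ for every interval $[a,c]$. Hence, outside one null set of times, $\varphi_{t,v}$ is convex on the positive rationals for every rational $v$.

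Suppose that $\psi(t,\cdot)$ is constant on an interval but not everywhere. Choose $v$ in the interior of a maximal such interval. Then $\varphi_{t,v}$ jumps at an endpoint lying in $(0,\infty)$, so it is not convex. Thus $\psi(t,\cdot)$ is constant or strictly increasing for almost every $t$.

Finally, if $r$ is cumulative, then $\psi(t,u)$ does not depend on $u$, so all patients tie. ∎

### A.6 Proof of Theorem 4.5

By Lemma A.1, an information-monotone score depends only on $F_k$. So do the stated rankings and $\ell$. The extension of $f_k$ to the other causes in that lemma is affine. We may therefore take $K=1$, with $S=1-F$.

**Sufficiency.** Fix $P$ and put $o(t)=O_t^\kappa(P)$, so that $o'=h^P(\kappa+o)$. Define
$$Y(t)=\int_0^t\kappa f^Q-o(t)S^Q(t).$$
This is affine in $Q$ and has the sign of $O^\kappa_t(Q)-O^\kappa_t(P)$. Its derivative is
$$Y'=(\kappa+o)(f^Q-h^PS^Q).$$

Let $w=S^P/(\kappa+o)$, taking $\kappa$ right-continuous. The function $w$ is positive and nonincreasing. Since $\kappa+o$ is nondecreasing, $w(t)|Y(t)|=O(t)$ as $t\to0$. Thus, for $c<\tau$,
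$$D_c(P,Q)=\int_0^cw\,d|Y|=w(c)|Y(c)|+\int_{(0,c]}|Y|\,d(-w).$$
This is convex in $Q$. The case $c=\tau$ follows by taking a limit.

**Necessity.** Write $\rho_t(h)$ for the score of the law with hazard $h$. It depends only on the restriction of $h$ to $[0,t]$.

**Step 1: order is preserved.** Let $0<s<t<\tau$. We show that
$$\rho_s(h)\ge\rho_s(g)\ \text{ and }\ h\ge g\text{ on }[s,t]\quad\Longrightarrow\quad\rho_t(h)\ge\rho_t(g).\tag{7}$$
We also show that the conclusion is strict if $\rho_s(h)>\rho_s(g)$, or if $h>g$ on a subset of $[s,t]$ of positive measure.

First assume $\rho_s(h)>\rho_s(g)$, and let $Q$ have hazard $g$. Let $\mathcal A$ consist of the laws whose hazard equals $h$ on $[0,s]$ and exceeds $g$ by at least some positive constant afterwards. This set is convex, and every segment in it extends slightly beyond its endpoints.

Let $c_0$ be the supremum of the times $c$ such that every member of $\mathcal A$ scores at least as high as $Q$ throughout $[s,c]$. Suppose that $c_0<\tau$, and fix $P_0\in\mathcal A$. Then $P_0$ outranks $Q$ on $[s,c_0]$. At $s$ this is assumed. At later times it holds because the hazard of $P_0$ can be lowered within $\mathcal A$ and the score is increasing. By continuity, $P_0$ outranks $Q$ on $[s,c]$ for some $c\in(c_0,\tau)$.

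On $\mathcal A$, the quantity $D_s(P,Q)$ is constant. Hence
$$P\mapsto D_c(P,Q)-D_s(P,Q)-\int_s^c\ell_t(P,Q)\,dt$$
is convex. It is nonpositive and vanishes at $P_0$. Since segments extend beyond $P_0$, it vanishes identically. As $\ell>0$ after $s$, every member of $\mathcal A$ outranks $Q$ almost everywhere on $[s,c]$. By continuity, this contradicts the definition of $c_0$. Thus $c_0=\tau$.

To obtain (7), set $h=g$ after $t$, apply what we have proved to $h+\varepsilon$, and let $\varepsilon\to0$. For the strict statements, first lower $h$ slightly on $[0,s]$, or lower it to $g$ on $[s,t]$, and then apply (7).

In particular, the sign of $\rho_t(h)-\rho_t(g)$ is constant on any interval in $(0,\tau)$ on which $h=g$.

**Step 2: a mixture scores between its components.** Fix $s\in(0,\tau)$. Suppose that $\rho_s$ is larger at an interior point of some segment of laws than at both endpoints. Let $\bar Q$ be the first maximizer on the segment.

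Take points at parameter distance $\delta$ on either side of $\bar Q$. Lower the hazard of the later point very slightly, and adjust the earlier point to keep the midpoint fixed. This gives laws $Q_1,Q_2$ with midpoint $\bar Q$ and
$$\rho_s(Q_i)<\rho_s(\bar Q),\qquad i=1,2.$$
Their hazards $g_1,g_2$ converge uniformly to that of $\bar Q$ as $\delta\to0$.

Reset all three hazards to 2 after $s$. This preserves the midpoint relation and the scores at $s$. Let $P$ have hazard $\max(g_1,g_2)+\delta$ up to $s$ and hazard 1 afterwards. It outranks all three laws on $(0,s]$.

If $P$ outranked $\bar Q$ throughout $(0,\tau)$, then $D_\tau(P,\bar Q)=\int_0^\tau\ell_t\,dt$. This is negative for small $\delta$, contradicting Lemma 3.2. So there is a first time $t_0\in(s,\tau)$ at which the two tie.

By Step 1, $\bar Q$ outranks both $Q_i$ on $[s,t_0]$. Hence $P$ outranks both $Q_i$ on $(0,c]$ for some $c\in(t_0,\tau)$. Step 1 also shows that $\bar Q$ outranks $P$ on $(t_0,c]$, where $\ell(P,\bar Q)<0$. Therefore
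$$D_c(P,\bar Q)>\int_0^c\ell_t(P,\bar Q)\,dt=\tfrac12\{D_c(P,Q_1)+D_c(P,Q_2)\},$$
contradicting convexity.

An interior value below both endpoints is excluded by the mirror argument. There $P$ has hazard $\min(g_1,g_2)-\delta$ and then 2, and the other laws continue with hazard 1. Thus $\rho_s$ is both quasiconvex and quasiconcave. This is the betweenness property of Dekel (1986), whose passage to linear level sets we adapt next.

**Step 3: the level sets are parallel hyperplanes.** Describe a history on $[0,s]$ by $x=f/S(s)$. These coordinates range over the open cone of positive functions in $L^\infty[0,s]$ that are bounded away from zero. Segments of laws map onto segments. The hazard at time $u$ is
$$\frac{x(u)}{1+\int_u^sx},$$
so $\rho_s$ increases strictly along rays.

For an attained level $a$, the sets $\{\rho_s>a\}$ and $\{\rho_s<a\}$ are nonempty, open and convex. Separate them by a closed hyperplane. Scaling along rays shows that every point of level $a$ lies on this hyperplane, and that the hyperplane misses the origin. Hence there is a unique continuous linear functional $\phi_{s,a}$ with
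$$\operatorname{sgn}\{\rho_s(x)-a\}=\operatorname{sgn}\{\phi_{s,a}(x)-1\}.$$

Fix $t\in(s,\tau)$. Describe a continuation on $[s,t]$ by $y=f/S(t)$, which determines the hazard there. The combined history has coordinates $\big((1+\int y)x,\;y\big)$ at time $t$. Fix $(x_0,y_0)$, let $a$ be its score at $t$, and split $\phi_{t,a}=\phi'\oplus\phi''$ over the two time intervals. Then
$$\operatorname{sgn}\{\rho_t(x,y)-a\}=\operatorname{sgn}\{\phi'(x)-b(y)\},\qquad b(y)=\frac{1-\phi''(y)}{1+\int y}.$$
By Step 1, $\rho_t(\cdot,y)$ orders histories as $\rho_s$ does. So each nonempty set $\{\phi'=b(y)\}$ is a level set of $\rho_s$, with higher scores where $\phi'$ is larger.

Raising $\lambda$ strictly raises $\rho_t(x_0,\lambda y_0)$. The continuous function $b(\lambda y_0)$ therefore takes all values near $\phi'(x_0)$. Consequently, $\phi_{s,a'}$ is a positive multiple of $\phi'$ for all $a'$ near $\rho_s(x_0)$.

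The range of $\rho_s$ is an interval, so the direction of $\phi_{s,a'}$ does not depend on $a'$. Thus $\rho_s$ orders histories as a single functional $\phi_s$, which is positive on the cone. The same argument shows that $\phi_t$ restricts to a positive multiple of $\phi_s$. We normalize these functionals to agree under restriction.

Each $\phi_s$ is bounded for the $L^1$ norm. Otherwise there would be $z_n\ge0$ with $\|z_n\|_1\to0$ and $\phi_s(z_n)$ equal to one nonzero constant. Then $\rho_s(x+z_n)$ would be a constant different from $\rho_s(x)$, contradicting continuity. Hence
$$\phi_s(x)=\int_0^s\kappa x=O^\kappa_s(P)$$
for a single function $\kappa$, locally bounded on $[0,\tau)$, with $\int_0^s\kappa>0$ for every $s$.

**Step 4: the weight is nondecreasing.** Let $I$ and $I'$ be disjoint closed intervals of equal length in $(0,\tau)$, with $I$ first. Suppose that $\int_I\kappa>\int_{I'}\kappa$. Positivity of the $\phi_s$ gives $\kappa\ge0$. Choose $b>1$ with $\int_I\kappa>b\int_{I'}\kappa$.

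Compare the hazards $\varepsilon(1+\mathbf 1_I)$ and $\varepsilon(1+b\mathbf 1_{I'})$. For small $\varepsilon$, the first outranks the second throughout $I'$. Therefore
$$D_\tau\le\varepsilon\{|I|-b|I'|+o(1)\}<0,$$
a contradiction. By Lebesgue differentiation, $\kappa$ has a nondecreasing version. It is positive on $(0,\tau)$ because $\int_0^s\kappa>0$ for every $s$. ∎
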